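# On the storage needed by conjugate gradient methods in a trust region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved that the truncated conjugate gradient method, which stores three vectors, obtains half of the optimal reduction of a strictly convex quadratic in a ball. We study what limited storage can guarantee, in exact arithmetic and uniformly in the matrix and the dimension. The benchmark is the best step in the $n$-th Krylov subspace. For positive definite matrices, a fraction $1-\epsilon$ of its reduction is obtained with nine stored vectors and $n+O(\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$ matrix-vector products. Among deterministic Krylov methods with $m\ge9$ vectors and $n+t$ products, the least worst-case relative loss is $W^{-\Theta(W)}$ as $W=m(t+1)\to\infty$. It is $W^{-(2+o(1))W}$ when both $m$ and $t$ tend to infinity. For general symmetric matrices, the benchmark is attained exactly if $n\le(m-1)(t+1)$, while no such method guarantees any positive fraction of it if $n>(m+3)(t+1)$.

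**Key words.** trust region – conjugate gradient – Lanczos method – limited storage – lower bounds

## 1. Introduction

The trial step of a trust region algorithm comes from the subproblem

$$\min_{s\in\Re^N}\ \phi(s)=g^Ts+\tfrac12s^TBs\quad\text{subject to}\quad\|s\|\le\Delta,\tag{1}$$

where $g\ne0$, $B$ is symmetric and $\Delta>0$. We write $Pred(s)=-\phi(s)$ and let $D^*$ be its largest feasible value. The solutions have the following characterization (see Moré and Sorensen [10]).

**Lemma 1.** *A feasible $s$ solves (1) exactly when, for some $\lambda\ge0$, we have $(B+\lambda I)s=-g$, $B+\lambda I\succeq0$ and $\lambda(\Delta-\|s\|)=0$.*

For large $N$, the step is sought in the Krylov subspace $K_n=Span\{g,Bg,\dots,B^{n-1}g\}$. Let

$$D_n=\max\{Pred(s):\ s\in K_n,\ \|s\|\le\Delta\}.\tag{2}$$

The truncated conjugate gradient (CG) method of Toint [13] and Steihaug [12] keeps three vectors and stops at the boundary. Yuan [14] proved that it obtains at least $D^*/2$ when $B$ is positive definite. For indefinite $B$ it has no such guarantee [3, Section 7.5]. The Lanczos method of Gould, Lucidi, Roma and Toint [8] goes on past the boundary and obtains $D_n$, whose convergence is analysed by Carmon and Duchi [1]. However, the multiplier $\lambda$ is known only at the end. That method therefore either stores $n$ vectors or generates them twice.

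This paper asks whether that cost is necessary. For positive definite $B$ we show that it almost disappears. Nine vectors give the reduction $(1-\epsilon)D_n$, at the price of a number of additional products that depends only on $\epsilon$. For indefinite $B$ we show that a deterministic Krylov method needs essentially the same resources to guarantee any fixed fraction of $D_n$ as to obtain all of it.

## 2. Krylov methods with limited storage

An *$m$-vector method* is a deterministic method of the following form. It has permanent access to $g$ and $\Delta$. It holds a subspace $V_j$ of dimension at most $m$, starting from $V_0=\{0\}$. At stage $j$ it selects $v\in V_{j-1}+Span\{g\}$, receives the product $Bv$, and selects

$$V_j\subset V_{j-1}+Span\{g,Bv\}.$$

Its output after $j$ products is a feasible step in $V_j+Span\{g\}$. The selections may depend on everything seen so far. Arithmetic is exact, and scalars are not counted. The truncated CG method is a 3-vector method. Restarted, two-pass and multi-shift Krylov methods started from $g$ also fit the definition.

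Let $\epsilon(m,t)$ be the infimum of those $\epsilon$ for which some $m$-vector method, given $n$, returns after $n+t$ products a step with

$$Pred(s)\ge(1-\epsilon)D_n\tag{3}$$

for all $n$, $N$, $g$, $\Delta$ and all positive definite $B$. Yuan's theorem gives $\epsilon(3,0)\le1/2$. Put $W=m(t+1)$. Our main result, Theorem 2, states that

$$\ln\frac1{\epsilon(m,t)}=\Theta(W\ln W)\qquad(m\ge9,\ W\to\infty),\tag{4}$$

and that the ratio of the left side to $W\ln W$ tends to 2 when both $m$ and $t$ tend to infinity.

Thus (3) can be achieved with nine vectors and $O(\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$ additional products, or with that many vectors and no additional product. Even with unlimited storage, $n$ products reach only $K_{n+1}$. So on each positive definite problem, nine vectors match any Krylov method up to the factor $1-\epsilon$ and an additive delay that is independent of the condition number. Theorems 3 and 4 treat indefinite matrices.

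The closest earlier methods avoid the second pass in two ways. Frommer and Maass [6] and Dussault, Migot and Orban [4] solve shifted systems simultaneously for a prescribed list of shifts. Casulli and Robol [2] compress the Lanczos basis by rational approximation when computing matrix functions. In these methods the storage is tied to the range of shifts, or to the rational approximation over the spectrum. No such quantity enters (4). Our lower bounds are in the spirit of the theorem of Faber and Manteuffel [5] on short recurrences for linear systems, though the proofs are unrelated.

From [14] we take two ideas: the CG steps have coordinates of one sign in the basis of gradients, and the CG paths for $B$ and $B+\lambda I$ should be compared. The main new ingredient is a dichotomy. Either few Ritz values are small relative to the final multiplier, and a short Taylor expansion in $\lambda$ is accurate, or that multiplier is already known to high relative accuracy.

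## 3. Weighted conjugate gradient steps

In Sections 3 to 6, $B$ is positive definite. We run the CG method without regard to the constraint, starting from $x_1=0$ and $g_1=g=-d_1$:

$$x_{j+1}=x_j+\alpha_jd_j,\qquad g_{j+1}=g_j+\alpha_jBd_j,\qquad d_{j+1}=-g_{j+1}+\beta_jd_j.$$

Here $c_j=\|g_j\|^2$, $\alpha_j=c_j/d_j^TBd_j$ and $\beta_j=c_{j+1}/c_j$. Let $\bar n$ be the first index with $g_{\bar n+1}=0$. Then $D_{\bar n}=D^*$, and we need only consider $n\le\bar n$.

Put $p_j=\alpha_jd_j$ and $l_j=\alpha_jc_j$. The gradients are orthogonal and the steps $p_j$ are conjugate. As in [14, Lemma 2], the recurrence for $d_j$ gives

$$p_j=-l_j\sum_{i=1}^j\frac{g_i}{c_i}.\tag{5}$$

Consequently

$$-g^Tp_j=p_j^TBp_j=l_j,\qquad p_i^Tp_j=l_il_j\sum_{h\le\min\{i,j\}}\frac1{c_h}>0.\tag{6}$$

For $\lambda\ge0$, let $s_n(\lambda)$ minimize $\phi(s)+\frac12\lambda\|s\|^2$ over $K_n$. Let $\lambda_n$ be the least $\lambda\ge0$ with $\|s_n(\lambda)\|\le\Delta$. By Lemma 1, $s_n(\lambda_n)$ attains $D_n$. Let $B_n$ be the orthogonal compression of $B$ to $K_n$. Its eigenvalues $0<\theta_1^{(n)}\le\dots\le\theta_n^{(n)}$ are the Ritz values.

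Define $L_n=\mathrm{diag}(l_1,\dots,l_n)$, and define the symmetric tridiagonal matrix $A_n$ by

$$w^TA_nw=c_1w_1^2+\sum_{j=2}^nc_j(w_j-w_{j-1})^2.$$

**Lemma 2.** *The eigenvalues of the pencil $(A_n,L_n)$ are the $\theta_i^{(n)}$. Moreover $s_n(\lambda)=\sum_{j=1}^nw_jp_j$ with all $w_j>0$, and with $w_0=1$ we have*

$$\beta_j(w_{j+1}-w_j)=w_j-w_{j-1}+\lambda\alpha_jw_j\qquad(1\le j<n).\tag{7}$$

*Proof.* The entries of $A_n^{-1}$ are $\sum_{h\le\min\{i,j\}}1/c_h$. By (6), in the basis $p_1,\dots,p_n$ the forms $s^TBs$ and $\|s\|^2$ have matrices $L_n$ and $L_nA_n^{-1}L_n$. This proves the first statement.

The stationarity condition is $L_nw-L_n\mathbf 1+\lambda L_nA_n^{-1}L_nw=0$, where $\mathbf 1$ is the vector of ones. It is equivalent to

$$(A_n+\lambda L_n)w=A_n\mathbf 1=c_1e_1.$$

This matrix is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive. Row $j<n$, divided by $c_j$, is (7). □

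Consider a block of consecutive indices $h,\dots,k$ and a *centre* $\mu\ge0$. Let $y_j(\lambda)$ and $z_j(\lambda)$ be the polynomials generated by the recurrence (7) from

$$(y_{h-1},y_h)=(1,0),\qquad(z_{h-1},z_h)=(0,1).$$

Define the *moments* $Y_i,Z_i\in\Re^N$ of the block by

$$\sum_{j=h}^ky_j(\lambda)p_j=\sum_{i\ge0}(\lambda-\mu)^iY_i,\qquad\sum_{j=h}^kz_j(\lambda)p_j=\sum_{i\ge0}(\lambda-\mu)^iZ_i.\tag{8}$$

The coefficient of $p_j$ in a moment is known when $p_j$ is computed. Hence any one moment can be accumulated in one vector, without storing the others.

For $\lambda>0$ put

$$\tau_i^{(k)}(\lambda)=\frac{\lambda}{\lambda+\theta_i^{(k)}},$$

and let $\sigma_r^{(k)}(\lambda)$ be the $r$-th elementary symmetric function of these $k$ numbers. It is zero if $r>k$.

**Lemma 3.** *Let $k\le n$, $r\ge1$, $\lambda>0$ and $\lambda\ge\mu$. Let $w_j$ be the weights of $s_n(\lambda)$. There are numbers $\tilde w_h,\dots,\tilde w_k$, computable from the CG scalars, such that*

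$$\sum_{j=h}^k\tilde w_jp_j\in Span\{Y_i,Z_i:\ i<r\}$$

*and*

$$0\le1-\frac{\tilde w_j}{w_j}\le\Big(1-\frac\mu\lambda\Big)^r\sigma_r^{(k-1)}(\lambda).\tag{9}$$

*Proof.* If $h=k$, then $Z_0=p_h$ and we take $\tilde w_h=w_h$. Let $h<k$, and let $f_j$ and $\bar f_j$ be the polynomial solutions of (7), for $h\le j<k$, with

$$f_h=0,\quad f_{h+1}=1,\qquad\bar f_k=0,\quad\bar f_{k-1}=1.$$

By the recurrence for tridiagonal determinants, $f_j$ for $j>h$ is a positive constant times the principal minor of $A_k+\lambda L_k$ on the indices $h+1,\dots,j-1$. Likewise $\bar f_j$, for $h\le j<k$, is a positive constant times the minor on $j+1,\dots,k-1$. An empty minor is 1. Since $f_k(\lambda)>0$, a solution of (7) on the block is determined by its two end values. Thus

$$w_j=\frac{w_k}{f_k(\lambda)}f_j(\lambda)+\frac{w_h}{\bar f_h(\lambda)}\bar f_j(\lambda).\tag{10}$$

Define $\tilde w_j$ by keeping the two positive quotients in (10) and replacing $f_j$ and $\bar f_j$ by their Taylor polynomials of degree $r-1$ at $\mu$.

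We have the polynomial identity $f_j=f_{h-1}y_j+f_hz_j$. So each of the first $r$ Taylor coefficients of $f_j$ is a linear combination of the first $r$ coefficients of $y_j$ and $z_j$, with factors independent of $j$. The same holds for $\bar f_j$. This proves the statement about the span.

It remains to prove the relative bound (9) for each minor. The leading submatrix of order $k-1$ of $A_k$ is $A_{k-1}+c_ke_{k-1}e_{k-1}^T$. By Lemma 2 and the minimax principle, each of our minors has the form $C\prod_i(\lambda+\eta_i)$, with at most $k-1$ factors and $\eta_i\ge\theta_i^{(k-1)}$.

Write $\lambda+\eta_i=(\mu+\eta_i)+(\lambda-\mu)$ and expand. The discarded terms, divided by the whole product, equal the probability of at least $r$ successes in independent trials with success probabilities

$$\frac{\lambda-\mu}{\lambda+\eta_i}\le\Big(1-\frac\mu\lambda\Big)\tau_i^{(k-1)}(\lambda).$$

A union bound over all sets of $r$ trials gives (9). □

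The next lemma allows products to replace storage.

**Lemma 4.** *Let a subspace $V$ contain $g_h,d_h,g_{k+1},d_k$ and the moments $Y_i,Z_i$ with $i+1\in\{t+1,2(t+1),\dots,q(t+1)\}$. Then every linear combination of the moments with $i<q(t+1)$ can be written as*

$$v_0+Bv_1+\dots+B^tv_t,\qquad v_0,\dots,v_t\in V,\tag{11}$$

*with coefficients computable from the CG scalars.*

*Proof.* Let $f$ be $y$ or $z$, and let $U=\sum_{j=h}^kf_jp_j$. Put $F_j=c_j(f_{j-1}-f_j)$ for $h\le j\le k$, and $F_{k+1}=F_k-\lambda l_kf_k$. By (7), $\lambda l_jf_j=F_j-F_{j+1}$ throughout the block. We also have $Bp_j=g_{j+1}-g_j$ and $d_j/c_j-d_{j-1}/c_{j-1}=-g_j/c_j$. Summation by parts gives

$$\lambda U=\frac{F_h}{c_h}d_h-\frac{F_{k+1}}{c_k}d_k-\sum_{j=h+1}^k(f_{j-1}-f_j)g_j,$$

$$BU=f_kg_{k+1}-f_hg_h+\sum_{j=h+1}^k(f_{j-1}-f_j)g_j.$$

Hence $(B+\lambda I)U$ is a polynomial in $\lambda$ with coefficients in $V$. Comparing powers of $\lambda-\mu$, we find

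$$Y_{i-1}+(B+\mu I)Y_i\in V,\qquad Z_{i-1}+(B+\mu I)Z_i\in V.$$

Every required moment is reached from a stored one by at most $t$ applications of these relations. □

Horner's rule evaluates (11) with $t$ products and one further vector.

## 4. The Lagrange multiplier

The bound (9) involves the final multiplier, which is unknown while the moments are being accumulated. This section shows how to control it.

Fix $a\ge6$, put $\gamma=\frac12+\frac1a\le\frac23$, and define

$$\omega_k(\lambda)=\max_{1\le i\le k}\ i\,\big(\tau_i^{(k)}(\lambda)\big)^\gamma,\qquad\omega_k(0)=\omega_0(\lambda)=0.\tag{12}$$

This is a weighted count of the Ritz values that are small on the scale of $\lambda$. From the definition,

$$\frac\mu\lambda\,\omega_k(\lambda)\le\omega_k(\mu)\le\omega_k(\lambda)\qquad(0\le\mu\le\lambda,\ \lambda>0).\tag{13}$$

**Lemma 5.** *If $\lambda>0$, $\omega>0$ and $\omega_k(\lambda)\le\omega$, then*

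$$\sum_i\tau_i^{(k)}(\lambda)\le3\omega,\qquad\sigma_r^{(k)}(\lambda)\le\Big(\frac{8\omega}r\Big)^{r/\gamma}.\tag{14}$$

*Proof.* We have $\tau_i\le\min\{1,(\omega/i)^{1/\gamma}\}$. Comparison with an integral gives $\sum\tau_i\le\omega/(1-\gamma)\le3\omega$. Similarly, for $X>0$,

$$\sum_i\ln(1+X\tau_i)\le\omega X^\gamma\int_0^\infty\ln(1+x^{-1/\gamma})\,dx=\frac{\pi\omega X^\gamma}{\sin\pi\gamma}\le4\omega X^\gamma.$$

Hence $\sigma_r\le X^{-r}\exp(4\omega X^\gamma)$. Take $X^\gamma=r/(4\gamma\omega)$ and use $4e\gamma<8$. □

Part (i) of the next lemma is known; see Lukšan, Matonoha and Vlček [9]. The error formula in the proof is the classical one for Gauss quadrature, a tool which Golub and von Matt [7] applied to norm constraints.

**Lemma 6.** *Let $1\le k\le n\le\bar n$.*

*(i) $\lambda_k\le\lambda_n$.*

*(ii) If $\omega=\omega_k(\lambda_n)\ge a$, then $\lambda_n-\lambda_k\le e^{-2\omega}\lambda_n$.*

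*(iii) If $\omega=\omega_k(\lambda_k)\ge a$, then $D^*\le(1+e^{-3\omega})D_k$.*

*Proof.* We drop the superscript $(k)$. Let $\nu_i$ be the squared component of $g$ along the $i$-th unit eigenvector of $B_k$. Put $G_j(\lambda)=-g^Ts_j(\lambda)$ and $E=G_n-G_k$. Then

$$G_k(\lambda)=\sum_i\frac{\nu_i}{\theta_i+\lambda},\qquad-E'(\lambda)=\|s_n(\lambda)\|^2-\|s_k(\lambda)\|^2.$$

The number $E(\lambda)$ is the squared distance from $s_n(\lambda)$ to $K_k$ in the norm defined by $B+\lambda I$. Therefore

$$E(\lambda)=\min\big\{g^TR(B_n)^2(B_n+\lambda I)^{-1}g:\ \deg R\le k,\ R(-\lambda)=1\big\}.\tag{15}$$

Let $\chi(\theta)=\prod_i(\theta_i-\theta)$. The vector $v=\chi(B_n)g$ is orthogonal to $K_k$, so the minimum is attained at $R=\chi/\chi(-\lambda)$. Thus

$$E(\lambda)=\frac{v^T(B_n+\lambda I)^{-1}v}{\prod_i(\theta_i+\lambda)^2}.$$

This function is nonincreasing. Hence $\|s_k(\lambda)\|\le\|s_n(\lambda)\|$, which proves (i). For $\lambda>0$, differentiation and (14) also give

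$$-\lambda E'(\lambda)\le\Big(1+2\sum_i\tau_i\Big)E(\lambda)\le\big(1+6\omega_k(\lambda)\big)E(\lambda).\tag{16}$$

Now suppose $\omega=\omega_k(\lambda)\ge a$, and put $S=\sum_j\nu_j\tau_j^3>0$. We claim that

$$\lambda E(\lambda)\le e^{-3\omega}S.\tag{17}$$

Let $i$ attain the maximum in (12), and let $C_{i-1}$ be the Chebyshev polynomial of degree $i-1$. In (15) take

$$R(\theta)=\frac{C_{i-1}(1-2\theta/\theta_i)}{C_{i-1}(1+2\lambda/\theta_i)}\prod_{j>i}\frac{\theta_j-\theta}{\theta_j+\lambda}.$$

Its degree is $k-1$, so $R(B_n)g=R(B_k)g$ and $\lambda E(\lambda)\le\sum_j\nu_jR(\theta_j)^2$. The terms with $j>i$ vanish. Moreover

$$C_{i-1}(1+2\lambda/\theta_i)\ge\frac12\Big(\frac{1+\sqrt{\tau_i}}{1-\sqrt{\tau_i}}\Big)^{i-1}\ge\frac12e^{2i\sqrt{\tau_i}-2}.$$

Since $\tau_j\ge\tau_i$ for $j\le i$, it follows that

$$\lambda E(\lambda)\le4e^{4-4i\sqrt{\tau_i}}\,\tau_i^{-3}S.$$

Put $x=\tau_i^{-1/a}\ge1$. Then $i\sqrt{\tau_i}=\omega x$ and $\tau_i^{-3}=x^{3a}\le e^{4\omega(x-1)}$. So $\lambda E(\lambda)\le4e^{4-4\omega}S$. This implies (17), because $\omega\ge6$.

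For (ii), take $\lambda=\lambda_n>0$. Then $\|s_k(\lambda_k)\|\le\Delta=\|s_n(\lambda)\|$. The convexity of $\|s_k(\cdot)\|^2$, together with (16) and (17), gives

$$\frac{2(\lambda-\lambda_k)S}{\lambda^3}\le\|s_k(\lambda_k)\|^2-\|s_k(\lambda)\|^2\le-E'(\lambda)\le\frac{(1+6\omega)e^{-3\omega}S}{\lambda^2}.$$

Since $\frac12+3\omega\le e^\omega$, this proves (ii).

For (iii), take $n=\bar n$ and $\lambda=\lambda_k>0$. We have $2D_k=G_k(\lambda)+\lambda\Delta^2$. The minimizing property of $s_n(\lambda)$ gives $2D^*\le G_n(\lambda)+\lambda\Delta^2$. Finally $S\le\lambda G_k(\lambda)\le2\lambda D_k$. Hence $D^*-D_k\le E(\lambda)/2\le e^{-3\omega}D_k$. □

## 5. A conjugate gradient method with moments

The method uses two blocks. The first is centred at zero. The second begins when Lemma 6 certifies that the multiplier has settled.

**Algorithm 1.** *(CG Method With Moments)*

*Step 0.* Choose $a\ge6$ and integers $q,q'\ge1$, $t\ge0$. Set
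$$b=e^a/4,\qquad r=q(t+1),\qquad r'=q'(t+1),\qquad j=1.$$
Open a block with centre $0$. Store for it the $2q$ moments listed in Lemma 4.

*Step 1.* Perform CG iteration $j$ and add its contribution to the stored moments of the open block. Compute $\lambda_j$ and $\omega_j(\lambda_j)$ from $A_j$ and $L_j$.

*Step 2.* If $j=n$, or $g_{j+1}=0$, or $\omega_j(\lambda_j)\ge b$, go to Step 4.

*Step 3.* If the first block is open and $\omega_j(\lambda_j)\ge a$, close it, save $g_{j+1}$ and $d_j$, and open a second block at index $j+1$, with centre $\lambda_j$ and with $q'$ in place of $q$. In either case, increase $j$ by one and go to Step 1.

*Step 4.* If $\lambda_j=0$, return $Y_0+Z_0$. Otherwise apply Lemma 3 to $s_j(\lambda_j)$, with order $r$ on the first block and $r'$ on the second. Return $\Delta\tilde s/\|\tilde s\|$, where $\tilde s=\sum_{i\le j}\tilde w_ip_i$. In both cases form the vector by (11).

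The algorithm stores $2q+2q'$ moments, the two saved vectors, the current $g_{j+1}$ and $d_j$, and one vector for Horner's rule. Together with $g$, these span the end vectors that Lemma 4 requires for both blocks. One Horner evaluation serves both blocks. So this is an $m$-vector method with

$$m=2q+2q'+5,$$

and it uses at most $n+t$ products. The number $n$ need not be known in advance.

**Theorem 1.** *Let $B$ be positive definite, and suppose that*

$$\delta=\max\Big\{\Big(\frac{8(a+1)}r\Big)^{r/\gamma},\ e^{-ar'}\Big\}\le\frac12.$$

*Then the output $\hat s$ of Algorithm 1 is feasible and satisfies*

$$Pred(\hat s)\ge\big(1-4\delta^2-e^{-3b}\big)D_n.\tag{18}$$

*If $J$ is the last CG iteration performed, then also $\|\hat s-s_J(\lambda_J)\|\le2\delta\Delta$.*

*Proof.* Put $\lambda=\lambda_J$ and $s=s_J(\lambda)=\sum w_jp_j$.

If $\lambda=0$, Lemma 6(i) shows that there is only one block. Since $y_j(0)+z_j(0)=1$, we get $\hat s=x_{J+1}=s$.

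Let $\lambda>0$. For $j<J$ and $c\ge a$, we claim that

$$\omega_j(\lambda_j)<c\quad\Longrightarrow\quad\omega_j(\lambda)\le c+1.\tag{19}$$

This is clear if $\omega=\omega_j(\lambda)<a$. Otherwise (13) and Lemma 6(ii) give $c>(1-e^{-2\omega})\omega\ge\omega-1$.

Let the first block end at $k$. By Step 3 and (19), $\omega_{k-1}(\lambda)\le a+1$; this is trivial if $k=1$. By Lemma 5, the right side of (9) is at most $\delta$ on the first block.

If there is a second block, then $\omega_k(\lambda)\ge\omega_k(\lambda_k)\ge a$. Its centre therefore satisfies $0\le1-\lambda_k/\lambda\le e^{-2a}$. By Step 2 and (19), $\omega_{J-1}(\lambda)\le b+1$. Hence

$$\sigma_{r'}^{(J-1)}(\lambda)\le\Big(\sum_i\tau_i^{(J-1)}(\lambda)\Big)^{r'}\le(3b+3)^{r'}\le e^{ar'}.$$

So the right side of (9) is at most $\delta$ on this block too.

We now have $(1-\delta)w_j\le\tilde w_j\le w_j$ for every $j$. Since all $p_i^Tp_j$ are positive, $(1-\delta)\Delta\le\|\tilde s\|\le\Delta$. The weights $\hat w_j$ of $\hat s$ therefore satisfy $|\hat w_j-w_j|\le2\delta w_j$. Positivity and conjugacy give

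$$\|\hat s-s\|^2\le4\delta^2\|s\|^2,\qquad(\hat s-s)^TB(\hat s-s)\le4\delta^2s^TBs.$$

Both $s$ and $\hat s$ lie in $K_J$ and have norm $\Delta$. Hence

$$\phi(\hat s)-\phi(s)=\tfrac12(\hat s-s)^T(B+\lambda I)(\hat s-s)\le2\delta^2G_J(\lambda)\le4\delta^2D_J.$$

In all cases, then, $Pred(\hat s)\ge(1-4\delta^2)D_J$. Either $D_J=D_n$, or $\omega_J(\lambda_J)\ge b\ge a$ and Lemma 6(iii) gives $D_J\ge(1-e^{-3b})D_n$. This proves (18). □

## 6. Optimality in the positive definite case

Our lower bounds use problems that a method cannot tell apart until the last iterations. The following lemma does not require positive definiteness.

**Lemma 7.** *Fix an $m$-vector method, $g=-e_1$ and $\Delta$. Consider a family of symmetric tridiagonal $n\times n$ matrices that agree outside the trailing $h\times h$ block. There is a subspace $H$, containing $e_n$, with*

$$\dim H\le(m+h+2)(t+h),$$

*which contains the output after $n+t$ products for every member of the family.*

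*Proof.* The $j$-th product acts on a vector in $Span\{e_1,\dots,e_j\}$. So the first $n-h$ products, the space $V_{n-h}$ and the next selected vector $v$ are common to the family. Fix a member $B_0$ and put

$$U=V_{n-h}+Span\{g,B_0v,e_{n-h+1},\dots,e_n\}.$$

For every member $B$, this space contains $V_{n-h+1}$ and the range of $B-B_0$. There remain $t+h-1$ products. By induction, the output lies in $H=U+B_0U+\dots+B_0^{t+h-1}U$. □

**Lemma 8.** *For $m\ge1$, $t\ge0$ and $n=(m+4)(t+2)+1$, we have $\epsilon(m,t)\ge(65n)^{-2n}$.*

*Proof.* Take $N=n$, $g=-e_1$ and $\Delta^2=n$. For $\xi\in I=[1-\frac1{4n},1-\frac1{8n}]$ put

$$\lambda=\frac{(1-\xi)^2}\xi,\qquad u=\Big(n-\sum_{j=1}^{n-1}\xi^{2j}\Big)^{1/2},\qquad s^*=(\xi,\xi^2,\dots,\xi^{n-1},u)^T.$$

Let $B$ be symmetric tridiagonal, with leading block $\mathrm{tridiag}(-1,2,-1)$ of order $n-1$, and with

$$B_{n-1,n}=-\frac{\xi^n}u,\qquad B_{nn}=\frac{\xi^{2n-1}}{u^2}-\lambda.$$

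Substitution shows that $(B+\lambda I)s^*=e_1$ and $\|s^*\|=\Delta$.

The last diagonal entry of the inverse of the leading block is $(n-1)/n$. The Schur complement of that block therefore exceeds

$$B_{nn}-B_{n-1,n}^2=\frac{1-\xi}{\xi u^2}\big(\xi^{2n}-(1-\xi)u^2\big).$$

This is positive, because $\xi^{2n}\ge\frac12$ and $(1-\xi)u^2\le\frac14$. Thus $B$ is positive definite and $s^*$ solves (1). Since $K_n=\Re^n$, we have $D_n=D^*\le\xi<1$. Every feasible $s$ satisfies

$$\phi(s)-\phi(s^*)\ge\tfrac12(s-s^*)^T(B+\lambda I)(s-s^*)\ge\frac{\|s-s^*\|^2}{128n^2}.\tag{20}$$

Apply Lemma 7 with $h=2$. Then $\dim H<n$, so there is a unit vector $\zeta$ orthogonal to $H$, and $\zeta_n=0$. Hence $\zeta^Ts^*=\xi P(\xi)$, where $P$ has degree at most $n-2$ and its coefficient vector has norm 1. By Parseval's identity, $|P|\ge1$ somewhere on the unit circle.

By Bernstein's inequality, a polynomial of degree at most $d$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|z|+1)^d$ at any complex $z$. The affine map of $I$ onto $[-1,1]$ sends the unit circle into $|z|\le32n$. So $|P(\xi)|\ge(65n)^{2-n}$ for some $\xi\in I$.

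For this $\xi$, the output $s\in H$ has $\|s-s^*\|\ge\frac12(65n)^{2-n}$. Now (20) and $D_n<1$ give the result. □

**Theorem 2.** *Let $W=m(t+1)$. There are absolute constants $C_1,C_2,W_0>0$ such that*

$$C_1W\ln W\le\ln\frac1{\epsilon(m,t)}\le C_2W\ln W$$

*whenever $m\ge9$, $t\ge0$ and $W\ge W_0$. If both $m$ and $t$ tend to infinity, then*

$$\epsilon(m,t)=W^{-(2+o(1))W}.$$

*Proof.* In Lemma 8 we have $n\le3W+1$, and $n=(1+o(1))W$ if $m,t\to\infty$. This gives both upper bounds on $\ln(1/\epsilon(m,t))$.

For the lower bounds, let $W$ be large and put $Q=\lfloor(m-5)/2\rfloor\ge\max\{2,m/5\}$. Use Algorithm 1 with

$$a=\ln^2W,\qquad q'=\big\lceil Q/\sqrt{\ln W}\big\rceil,\qquad q=Q-q'.$$

Then $q\ge Q/3$, so $W/15\le r\le W/2$. Also $ar'\ge\frac15W\ln^{3/2}W$ and $b=\frac14W^{\ln W}$. Both of these grow faster than $W\ln W$. Since $\gamma\to\frac12$,

$$\frac r\gamma\ln\frac r{8(a+1)}=(2-o(1))\,r\ln W.$$

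Theorem 1 now gives $\ln(1/\epsilon(m,t))\ge(4-o(1))\,r\ln W$. This proves the first statement. If $m\to\infty$, then $r=(\frac12-o(1))W$, which proves the second. □

## 7. Indefinite matrices

Without convexity, the product of storage and delay must grow with $n$. Part (i) below splits a polynomial in the manner of Paterson and Stockmeyer [11]. It shortens the second Lanczos pass from about $n$ products to fewer than $n/(m-1)$. Part (ii) shows that settling for a crude approximation saves almost nothing more.

**Theorem 3.** *Let $m\ge2$ and $t\ge0$.*

*(i) If $n\le(m-1)(t+1)$, there is an $m$-vector method that obtains $Pred(s)=D_n$ with $n+t$ products for every symmetric $B$.*

*(ii) If $n>(m+3)(t+1)$ and $0<\eta<1$, then for every $m$-vector method there is a problem of dimension $n$, with $D_n=D^*$, on which the output after $n+t$ products has $Pred(s)<\eta D_n$.*

*Proof.* (i) Run the Lanczos process with two working vectors. Save the Lanczos vectors of degrees $t+1,2(t+1),\dots$ below $n$. There are at most $m-2$ of them. The tridiagonal matrix determines a polynomial $P$ of degree less than $n$ for which $P(B)g$ attains $D_n$.

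Multiplying $g$ and the saved vectors by $I,B,\dots,B^t$ gives polynomials of every degree below $\dim K_n$. Hence $P(B)g$ has the form (11). Evaluate it by Horner's rule in one of the working vectors.

(ii) Take $g=-e_1$, $\Delta=1$ and $\rho=18/\sqrt\eta$. For $s\in\Re^n$ with components $s_j$, write $u_j=\rho^{2j}s_j$. Define $B^{(i)}$, for $i=1,\dots,n$, by

$$s^TB^{(i)}s=\sum_{j=1}^{n-1}\rho^{2j+1}(u_j-u_{j+1})^2-\rho^{2i}u_n^2.\tag{21}$$

These matrices are irreducible and tridiagonal, so $D_n=D^*$. They differ only in the last diagonal entry.

Take $u_j=0$ for $j<i$ and $u_j=1$ for $j\ge i$, and normalize $s$. This shows that the $i$-th problem has

$$D_n\ge\tfrac12\rho^{6i}(1-\rho^{-1})(1-\rho^{-4})\ge\tfrac14\rho^{6i}.$$

Suppose that the output $s$ for this problem has $Pred(s)\ge\eta D_n$. Then

$$-s^TB^{(i)}s\ge\tfrac12\eta\rho^{6i}-2\ge\tfrac14\eta\rho^{6i}.$$

By (21),

$$|u_n|\ge\tfrac12\sqrt\eta\,\rho^{2i},\qquad|u_j-u_{j+1}|\le\rho^{i-j-1/2}|u_n|.$$

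Summing the second bound gives $|u_j-u_n|\le\frac12|u_n|$ for $j\ge i$. Together with $\|s\|\le1$, this yields

$$|s_i|\ge\tfrac14\sqrt\eta,\qquad|s_j|\le3\rho^{-2(j-i)}\quad(j>i),\qquad|s_j|\le1\quad(j<i).$$

Suppose the method succeeds on all $n$ problems, with outputs $s^{(1)},\dots,s^{(n)}$. Consider the matrix with entries $\rho^{j-i}s_j^{(i)}$. In each row, the off-diagonal entries have absolute sum at most $4/(\rho-1)<\frac14\sqrt\eta$. The matrix is strictly diagonally dominant, so the outputs are linearly independent. But Lemma 7, with $h=1$, places them in a subspace of dimension at most $(m+3)(t+1)<n$. This is a contradiction. □

The matrices (21) are badly scaled. The last theorem shows that this is unavoidable. For bounded $t$, it determines the order of the storage in terms of the scaling.

**Theorem 4.** *Let $0<\eta\le\frac13$ and $\kappa\ge1$ be given, and consider all symmetric problems with $\|B\|\Delta\le\kappa\|g\|$. There is a method with $O(1+\ln\kappa/\ln\eta^{-1})$ vectors that obtains $Pred(s)\ge\eta D_n$ with $n$ products, for every $n$. Any $m$-vector method that does so with $n+t$ products satisfies*

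$$(m+3)(t+1)\ge\Big\lfloor\frac{\ln\kappa}{6\ln(18/\sqrt\eta)}\Big\rfloor.$$

*Proof.* The matrices (21) have norm at most $\rho^{6n}$. The lower bound therefore follows from the proof of Theorem 3(ii).

For the upper bound, put $\varrho=\eta^{-1}-1\ge2$ and

$$\mu_i=\frac{\varrho^i\|g\|}{\kappa\Delta},\qquad i=0,1,\dots,\lfloor\log_\varrho(2\kappa^2)\rfloor+1.$$

Run the truncated CG method for at most $n$ iterations on each matrix $B+\mu_iI$. The runs share one Lanczos process and need two vectors each, as in [6]. Among their endpoints and the Cauchy point, return the one with the largest value $M$ of $Pred$. The Cauchy point gives $M\ge\|g\|\Delta/(2\kappa)=\frac12\mu_0\Delta^2$.

If run $i$ reaches the boundary, its shifted objective is nonpositive there, so $M\ge\frac12\mu_i\Delta^2$. The last run stays inside, because its shift exceeds $\|B\|+\|g\|/\Delta$. Let $i$ be the first run that stays inside. Then $\frac12\mu_i\Delta^2\le\varrho M$.

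This run has met only positive curvature, so its endpoint minimizes $\phi(s)+\frac12\mu_i\|s\|^2$ over $K_n$. Therefore

$$D_n\le M+\tfrac12\mu_i\Delta^2\le(1+\varrho)M=M/\eta.\qquad\square$$

For strictly convex subproblems, then, the factor one half belongs to the truncated CG method and is not forced by fixed storage. For indefinite subproblems, no deterministic Krylov method with fixed storage and fixed delay has a uniform guarantee of Yuan's kind.

All of these statements concern exact arithmetic. Recovering moments by Lemma 4, or a polynomial by Theorem 3(i), may amplify rounding errors, and we make no claim of numerical stability. The constants in Theorem 1 have not been tuned. For fixed $t$ and $m\to\infty$, our bounds place the constant in (4) between $2$ and $2(t+2)/(t+1)$, and its exact value remains open.
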